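\documentclass[aps,prl,preprint]{revtex4}

\usepackage{amsmath, amssymb, amsfonts}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{Optimal mixing does not suffice for black-box estimation of absolute partition functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Absolute estimators such as the replica gas aim to obtain a partition function $Z$ without a bridge to a reference system. We show that fast equilibration at the target temperature does not guarantee that any such estimator is efficient. We consider $N$ Ising spins with a many-body energy accessed as a black box. A spin flip changes the energy by at most an arbitrarily small constant, and exact samples at the target temperature are available. Under a log-Sobolev inequality with a bounded constant, single-spin dynamics mixes in $O(N\ln N)$ steps, yet estimating $Z$ to a constant factor can require $\exp(c\sqrt N/\ln^{3/2}N)$ energy evaluations or samples. Under a bounded relaxation time, measured in sweeps, estimating $\ln Z$ to within $cN/\ln^2N$ can require $\exp(cN/\ln^2N)$. This matches exhaustive summation up to the logarithmic factor in the exponent. The proof hides a random flat torus in the energy landscape.
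\end{abstract}

\maketitle

A Monte Carlo estimate of a partition function usually rests on many simulations, which together connect the system of interest to a solvable one. The connection may be made by fixing spins one at a time \cite{JVV} or by raising the temperature \cite{SVV,GLYYZ}, and neighboring systems are compared by methods such as Bennett's \cite{Bennett}. Guarantees for these algorithms accordingly involve assumptions on the whole path \cite{SVV,GTC}.

The replica gas identities of Adib \cite{Adib} dispense with the path. They express an absolute partition function through independent replicas and a normalized transition function. Minh \cite{Minh} optimized the weighting function in one of these identities, and observed that estimates for an Ising model remain poor at high temperature. Both authors suggested that a better transition function might help. The failure is curious, because high temperature is where equilibration is easiest. It raises a general question: if a system equilibrates as fast as free spins do, must there be some efficient way to obtain its absolute partition function?

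The published lower bounds known to us do not answer this question. For log-concave integrands they are polynomial \cite{GLL}. Exponential bounds for general smooth densities concern classes in which sampling is also hard \cite{HB,HZ}. Birthday bounds are known for estimating a sum from weighted samples \cite{MPX,BT} and for estimating the size of an expander graph from a random walk \cite{BOP}. There the states are unstructured labels, and no dynamics has to travel between them by flipping one spin at a time.

Here we answer the question in the negative, for every method that treats the energy as a black box. Let $x\in\{-1,1\}^N$, and write
\begin{equation}
Z=\sum_x e^{-E(x)},\qquad p(x)=e^{-E(x)}/Z .
\end{equation}
Let $x^i$ denote $x$ with spin $i$ flipped. We fix $\Delta\in(0,1]$ and only consider energies with
\begin{equation}
\label{eq:flip}
|E(x)-E(x^i)|\le\Delta\quad\text{for all $x$ and $i$.}
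\end{equation}
The Poincar\'e constant $C_P$ and the log-Sobolev constant $C_{LS}$ are the smallest numbers such that, for all $f$,
\begin{equation}
\Var_p f\le C_P\,\D_p(f),\qquad \Ent_p f^2\le C_{LS}\,\D_p(f),
\end{equation}
where $\Ent_p h=\langle h\ln h\rangle_p-\langle h\rangle_p\ln\langle h\rangle_p$ and
\begin{equation}
\D_p(f)=\sum_x p(x)\sum_i\left[f(x)-f(x^i)\right]^2 .
\end{equation}
Free spins have $C_P=1/4$ and $C_{LS}=1/2$, and for independent subsystems each constant is the maximum over the subsystems \cite{Gross,DSC}. Under Eq.~\ref{eq:flip}, random-site heat-bath dynamics has relaxation time $O(NC_P)$ steps, or $O(C_P)$ sweeps. It mixes from any initial state in $O(C_{LS}N\ln N)$ steps \cite{DSC}. The test function $f=x_1$ and the general inequality $C_{LS}\ge2C_P$ show that neither constant can tend to zero, so bounded constants are optimal in order.

An \emph{estimator} is a randomized adaptive algorithm with unlimited computing time. It learns about $E$ through \emph{calls}, each of which returns either the exact energy of a chosen configuration or an independent exact sample from $p$. It has \emph{tolerance} $\theta$ on a class of energies if, for each member of the class, its output is within $\theta$ of $\ln Z$ with probability at least $2/3$. This covers the replica gas with any weighting function, transition function and auxiliary distribution, provided that the calls used to implement them are counted.

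\emph{Theorem.} For every $\Delta\in(0,1]$ there are constants $c,C>0$ such that the following hold for all sufficiently large $N$, among energies obeying Eq.~\ref{eq:flip}.
\begin{enumerate}
\item[(a)] On the class $C_{LS}\le C$, tolerance $1$ requires $\exp(c\sqrt N/\ln^{3/2}N)$ calls. More generally, for each integer $k$ with $C\ln N\le k\le c\sqrt N/\ln^{3/2}N$, tolerance $cN/(k\ln^3k)$ requires $e^{ck}$ calls.
\item[(b)] On the class $C_P\le C$, tolerance $cN/\ln^2N$ requires $\exp(cN/\ln^2N)$ calls.
\item[(c)] Fix $\epsilon\in(0,1]$, and let $N$ be large in terms of $\epsilon$. On the class $C_P\le N^\epsilon$, tolerance $c\epsilon N$ requires $e^{c\epsilon N}$ calls.
\end{enumerate}

In the first class an approximate sample costs $O(N\ln N)$ energy evaluations. Nevertheless, no polynomial number of calls gives the free energy per spin to within $(\ln N)^{-1-\gamma}$, for any fixed $\gamma>0$. Since $2^N$ calls always suffice, the exponent in (b) is optimal up to a factor $O(\ln^2N)$, and the exponent in (c) is optimal up to a constant for fixed $\epsilon$.

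Our examples are mixtures of product distributions, indexed by a hidden point on a $k$-dimensional flat torus. The partition function is essentially the volume of the torus. Local exploration cannot measure this volume until two explored regions collide. The dynamics is fast because the hidden point diffuses in all $k$ directions at once, each driven by a nearly orthogonal combination of spin fluctuations.

We first construct a system with a slightly larger relaxation time, and accelerate it afterwards. From here on, $c$ and $C$ denote positive constants that depend only on $\Delta$ and may change between occurrences. We take an integer $k$, large in terms of $\Delta$, and parameters
\begin{equation}
2\le L\le k,\qquad n=\lceil10^6\,k\ln k\rceil .
\end{equation}
Terms written $o(1)$ vanish as $k\to\infty$, uniformly in $L$.

\emph{Proposition.} There is an integer $\ell$, depending only on $\Delta$, with the following property. On the class of energies of $n\ell$ spins obeying Eq.~\ref{eq:flip} and $C_P\le CL^4\ln k$, tolerance $(k\ln L)/3$ requires more than $L^{k/3}$ calls.

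%
%

The proof begins with the torus. Let $B(z,R)$ be a closed ball in $\R^k$, and let $|B_R|$ be its volume. An inscribed cube and Stirling's inequality give
\begin{equation}
\label{eq:ball}
(2R/\sqrt k)^k\le|B_R|\le(5R/\sqrt k)^k .
\end{equation}
The estimator will have to distinguish between the two volumes
\begin{equation}
V_0=L^k|B_{12k}|,\qquad V_1=L^{2k}|B_{12k}| .
\end{equation}
Let $V$ be either one, so that $1\le V\le(60L^2\sqrt k)^k\le e^n$. Draw a lattice $\Lambda\subset\R^k$ of covolume $V$ from the $SL_k(\R)$-invariant probability distribution, and put $\T=\R^k/\Lambda$. Siegel's mean value theorem \cite{Siegel} states that the expected number of nonzero points of $\Lambda$ in a measurable set is the volume of that set divided by $V$. It also applies to the dual lattice $\Lambda^*$, which has the invariant distribution with covolume $1/V$.

Call $\Lambda$ \emph{regular} if it has no nonzero vector of length at most $12k$, and $\Lambda^*$ has none of length at most $\lambda=1/(600L^2)$. The probability that $\Lambda$ is not regular is at most
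\begin{equation}
|B_{12k}|/V+V|B_\lambda|\le L^{-k}+2^{-k}.
\end{equation}
For regular $\Lambda$, the nonzero eigenvalues $4\pi^2|\xi|^2$, $\xi\in\Lambda^*$, of the negative Laplacian exceed $4\pi^2\lambda^2$. Thus, for the uniform distribution on $\T$,
\begin{equation}
\label{eq:torus}
\Var_\T G\le CL^4\left\langle|\nabla G|^2\right\rangle_\T .
\end{equation}
Moreover, balls of radius at most $6k$ embed in $\T$. For $\eta\le1$, a maximal $\eta$-separated set is therefore an $\eta$-net of size at most
\begin{equation}
\label{eq:net}
V/|B_{\eta/2}|\le(60k^3/\eta)^k .
\end{equation}
We fix a $1$-net $\mathcal N$, which has at most $e^{4k\ln k}$ points.

Next we attach a random pattern to each point of the torus. The patterns must vary slowly, yet be exactly independent at large distances. Let $g(v)$ be proportional to $(1-|v|^2/k^2)_+^k$, with $\int_{\R^k}g^2=1$. Under the density $g^2$, the variable $t=|v|^2/k^2$ has the beta distribution with parameters $k/2$ and $2k+1$, so
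\begin{equation}
\left\langle\frac{t}{(1-t)^2}\right\rangle=\frac{5k}{8(2k-1)},\qquad
\left\langle\frac1{(1-t)^4}\right\rangle\le16 .
\end{equation}
Differentiation gives $|\nabla g|^2=4tg^2/(1-t)^2$ and $|\partial_b\partial_{b'}g|\le6g/(1-t)^2$ for unit vectors $b,b'$. By rotational symmetry,
\begin{equation}
\label{eq:kernel}
\|\partial_bg\|_2^2\le3/k,\qquad\|\partial_b\partial_{b'}g\|_2\le24 .
\end{equation}
For regular $\Lambda$, take independent Gaussian white noises $W_1,\dots,W_n$ on $\T$, with Lebesgue intensity, and define
\begin{equation}
\label{eq:field}
F_j(z)=\int g(z-v)\,dW_j(v),\qquad\sigma_j(z)=s(F_j(z)).
\end{equation}
Here $s(t)=\sin(50\pi t)$ for $|t|\le0.01$, and $s(t)=\operatorname{sign}t$ otherwise. The function $s$ is odd and continuously differentiable, with $|s'|\le200$. Each $F_j$ has a continuously differentiable version. Its values are standard normal, and are independent at distance $2k$ or more.

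We claim that, with probability at least $0.98$, the lattice is regular and the vector $\sigma(z)\in[-1,1]^n$ satisfies
\begin{align}
\|D\sigma(z)\|_{\mathrm{op}}&\le C\sqrt{n/k}&&\text{for all }z,\label{eq:G1}\\
\|\sigma(z)\|_1&\ge0.98\,n&&\text{for all }z,\label{eq:G2}\\
\|\sigma(z)+\sigma(z')\|_1&\le1.5\,n&&\text{whenever }\dist(z,z')\ge3k.\label{eq:G3}
\end{align}
Such a realization will be called \emph{good}.

To prove Eq.~\ref{eq:G1}, condition on a regular $\Lambda$ and consider the centered Gaussian process $X(z,a,b)=\sum_ja_j\partial_bF_j(z)$, where $a\in\R^n$ and $b\in\R^k$ are unit vectors. Its supremum is $\sup_z\|DF(z)\|_{\mathrm{op}}$. By Eq.~\ref{eq:kernel}, its variance is at most $3/k$, and the standard deviation of an increment is at most
\begin{equation}
\sqrt{3/k}\,\left(|a-a'|+|b-b'|\right)+24\dist(z,z').
\end{equation}
By Eq.~\ref{eq:net}, the covering number in this metric at scale $t/\sqrt k$, for $0<t\le4$, is at most $(C/t)^{n+k}(Ck^4/t)^k$. Dudley's inequality \cite{Dudley} bounds the expected supremum by a constant times the integral, over scales, of the square root of the logarithm of the covering number. This gives $Ck^{-1/2}(\sqrt{n+k}+\sqrt{k\ln k})\le C\sqrt{n/k}$. Markov's inequality and $|s'|\le200$ now yield Eq.~\ref{eq:G1} with probability at least $0.99$. For large $k$, Eq.~\ref{eq:G1} implies
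\begin{equation}
\label{eq:lip}
\|\sigma(z)-\sigma(z')\|_1\le Cn/\sqrt k\le0.001\,n\quad\text{if }\dist(z,z')\le1 .
\end{equation}

For the other two properties we use Hoeffding's inequality. If $S$ is a sum of $n$ independent variables, each confined to an interval of length $2$, then
\begin{equation}
\label{eq:hoeffding}
\Pr\left(|S-\langle S\rangle|>0.01\,n\right)\le2e^{-n/20000}\le2e^{-50k\ln k}.
\end{equation}
The mean of $|\sigma_j(z)|$ is at least $0.992$. The mean of $|\sigma_j(z)+\sigma_j(z')|$ is at most $\sqrt2$ when $\dist(z,z')\ge2k$. Apply Eq.~\ref{eq:hoeffding} to all points of $\mathcal N$ and to all pairs of them at distance at least $2k$. The total failure probability is $o(1)$, and Eq.~\ref{eq:lip} extends the resulting bounds to Eqs.~\ref{eq:G2} and \ref{eq:G3}. This proves the claim.

%
%

We can now define the spin system for a good realization. Divide a configuration $y\in\{-1,1\}^{n\ell}$ into $n$ blocks of $\ell$ spins, and let
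\begin{equation}
u_j(y)=s\Big(\ell^{-1/2}\sum_{i\in\text{block }j}y_i\Big).
\end{equation}
Write $\langle\cdot\rangle_0$ for the uniform average over $y$, and set $J=10^5$. We choose $\ell$ so large that $400J/\sqrt\ell\le\Delta/2$, and that $u_j$ takes each of the values $\pm1$ with probability at least $1/4$ under the uniform distribution. The central limit theorem permits the second requirement. The even function $\psi(h)=\langle e^{hu_j}\rangle_0$ then obeys
\begin{equation}
\label{eq:psi}
e^{|h|}/4\le\psi(h)\le e^{|h|}.
\end{equation}
Let $e_j\in\{-1,1\}$ be the sign of $\sigma_j(0)$. Define two kinds of probability densities relative to the uniform distribution,
\begin{equation}
P_z(y)=\prod_{j=1}^n\frac{e^{J\sigma_j(z)u_j}}{\psi(J\sigma_j(z))},\qquad
\nu(y)=\prod_{j=1}^n\frac{e^{300\,e_ju_j}}{\psi(300)} .
\end{equation}
The mixture that we wish to hide is $M(y)=\int_\T P_z(y)\,dz$, for which $\langle M\rangle_0=V$. An exact value of $M$ depends on the entire torus, however, and could reveal its size. We therefore use the energy $E=-\ln w$, where
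\begin{equation}
\label{eq:weight}
w(y)=\int_\T P_z(y)\,\mathbf 1\{u\cdot\sigma(z)\ge0.9\,n\}\,dz+\delta\,\nu(y),\qquad\delta=e^{-7000n}.
\end{equation}
The last term masks the omitted part of the integral. It also slopes toward the pattern $\sigma(0)$, so that configurations far from every pattern do not form a trap.

To make these statements precise, note that Eqs.~\ref{eq:G2} and \ref{eq:psi} imply
\begin{equation}
\label{eq:Pbounds}
J(u\cdot\sigma(z)-n)\le\ln P_z(y)\le J(u\cdot\sigma(z)-0.98\,n)+2n
\end{equation}
and $e^{-600n}\le\nu\le e^{2n}$. The part of $M$ omitted from Eq.~\ref{eq:weight} is thus at most $Ve^{-7998n}\le e^{-7997n}$, whereas $\delta\nu\ge e^{-7600n}$. Consequently,
\begin{equation}
\label{eq:compare}
w\le M+\delta\nu\le(1+e^{-n})\,w,\qquad\langle|w-M|\rangle_0\le e^{-n}.
\end{equation}
A spin flip changes a single $u_j$, by at most $400/\sqrt\ell$. It therefore changes $\ln P_z$ and $\ln\nu$ by at most $\Delta/2$, and the same is true of $\ln(M+\delta\nu)$. By Eq.~\ref{eq:compare}, the energy obeys Eq.~\ref{eq:flip}. The same equation shows that
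\begin{equation}
\label{eq:Z}
\left|\ln Z-\ln(2^{n\ell}V)\right|\le1,
\end{equation}
and that $p$ is within total variation distance $e^{-n}$ of the distribution with density $M/V$.

We also need $M$ to dominate $\delta\nu$ where $\nu$ is concentrated. Since $\ln\psi$ is convex and vanishes at zero,
\begin{equation}
\langle e_ju_j\rangle_\nu=(\ln\psi)'(300)\ge\frac{\ln\psi(300)}{300}\ge0.995 .
\end{equation}
By Markov's inequality, the set $A=\{y:\sum_j(1-e_ju_j)\le0.02\,n\}$ has $\nu$-probability at least $3/4$. On $A$, Eqs.~\ref{eq:G2} and \ref{eq:lip} give $u\cdot\sigma(z)\ge0.95\,n$ for all $z\in B(0,1)$. This ball has volume at least $e^{-n}$, so Eq.~\ref{eq:Pbounds} yields
\begin{equation}
\label{eq:dominate}
M(y)\ge e^{-5001n}\ge\delta\nu(y)\quad\text{for }y\in A .
\end{equation}

%
%

We turn to the relaxation time. For a positive function $q$, not necessarily normalized, put
\begin{equation}
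\V[q]=\min_a\left\langle q\,(f-a)^2\right\rangle_0,\qquad
\D[q]=\Big\langle q\sum_i\left[f(y)-f(y^i)\right]^2\Big\rangle_0 ,
\end{equation}
where $f$ is a fixed test function. Both are increasing in $q$, and $\D$ is linear in $q$. Hence a bounded change of density changes the Poincar\'e constant by a bounded factor \cite{HS}. Under $P_z$ or $\nu$ the blocks are independent, and the density of each block varies by a factor of at most $e^{2J}$. It follows that
\begin{equation}
\label{eq:product}
\V[P_z]\le C\,\D[P_z],\qquad\V[\nu]\le C\,\D[\nu].
\end{equation}

Let $G(z)=\langle f\rangle_{P_z}$. Differentiating gives
\begin{equation}
\nabla G(z)=J\sum_j\operatorname{Cov}_{P_z}(f,u_j)\,\nabla\sigma_j(z).
\end{equation}
The $u_j$ are independent under $P_z$ and have variance at most one. By Bessel's inequality, the squares of these covariances sum to at most $\V[P_z]$. Eq.~\ref{eq:G1} then gives
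\begin{equation}
\label{eq:gradient}
|\nabla G(z)|^2\le C\,(n/k)\,\V[P_z].
\end{equation}
This is the step that uses the high dimension of the torus: the coefficient is $n/k=O(\ln k)$, rather than $n$. Combining the law of total variance with Eqs.~\ref{eq:torus}, \ref{eq:product} and \ref{eq:gradient}, we obtain
\begin{equation}
\label{eq:Mgap}
\V[M]=\int_\T\V[P_z]\,dz+V\Var_\T G\le CL^4\ln k\;\D[M].
\end{equation}

To include the masking term, subtract a constant from $f$ so that $\langle Mf\rangle_0=0$. Integrating the inequality $\langle f\rangle_\nu^2\le2(f-\langle f\rangle_\nu)^2+2f^2$ over $A$ with respect to $\nu$ shows that
\begin{equation}
\langle f^2\rangle_\nu\le4\V[\nu]+4\langle f^2\mathbf 1_A\rangle_\nu .
\end{equation}
By Eq.~\ref{eq:dominate}, $\delta\langle f^2\mathbf 1_A\rangle_\nu\le\V[M]$. Therefore,
\begin{equation}
\V[M+\delta\nu]\le\V[M]+\delta\langle f^2\rangle_\nu\le5\V[M]+4\delta\V[\nu]\le CL^4\ln k\;\D[M+\delta\nu].
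\end{equation}
Finally, Eq.~\ref{eq:compare} gives $\V[w]\le\V[M+\delta\nu]$ and $\D[M+\delta\nu]\le2\D[w]$. Every good realization thus has $C_P\le CL^4\ln k$ and belongs to the class in the Proposition.

%
%

It remains to show that an estimator making at most $Q=\lfloor L^{k/3}\rfloor$ calls cannot tell $V_0$ from $V_1$. We do so by answering its calls with a simulator that uses no torus.

The simulator works in the disjoint union of $Q+1$ copies of $\R^k$, called charts and numbered from $0$. Each chart carries its own $n$ white noises, which define $\sigma(z)$ and $P_z$ as above. The simulator keeps a list of \emph{centers}. It has read the noise on the union $R$ of the balls of radius $4k$ about them, and so it knows $\sigma$ within distance $3k$ of each center. The first center is the origin of chart $0$, whose pattern defines $\nu$. Calls are answered as follows.
\begin{enumerate}
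\item[(i)] At the $i$th request for a sample, the origin of chart $i$ becomes a center, and a configuration is drawn from the density $P_z$ at that origin.
\item[(ii)] At a request for the energy of $y$, the simulator computes
\begin{equation}
O(z)=\big\langle u(y)\cdot\sigma(z)\;\big|\;\text{noise on }R\big\rangle .
\end{equation}
This function has a continuous version. It vanishes at distance $k$ or more from $R$, because $s$ is odd. If $O\le0.85\,n$ everywhere, the reported weight is $\delta\nu(y)$. Otherwise, let $z_*$ be the first rational point, in a fixed enumeration, with $O(z_*)>0.85\,n$. It becomes a center, and the reported weight is Eq.~\ref{eq:weight} with $\T$ replaced by $B(z_*,3k)$.
\end{enumerate}
We call this experiment the \emph{free run}. It creates at most $Q+1$ centers, and its distribution does not depend on $V$.

Independently of the free run, draw $\Lambda$ and independent uniform points $\tau_1,\dots,\tau_Q\in\T$, and put $\tau_0=0$. Map a point $z$ of chart $i$ to $\Phi(z)=\tau_i+z\bmod\Lambda$. A \emph{collision} occurs when $\Phi$ ceases to be injective on the union of the balls of radius $6k$ about the centers. For two centers $z,z'$ in the same chart, possibly equal, a collision requires a nonzero lattice vector in $B(z-z',12k)$. By Siegel's theorem this has probability at most $|B_{12k}|/V$. For centers in different charts, the same bound follows from the uniformity of $\tau_i-\tau_{i'}$. Thus
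\begin{equation}
\label{eq:collision}
\Pr(\text{collision})\le(Q+1)^2L^{-k}=o(1).
\end{equation}

Now condition on a regular $\Lambda$ and on the $\tau_i$. In the \emph{wrapped run}, the simulator follows the same rules, but reads its noise from the torus through $\Phi$. It stops at the first collision, before reading any further noise. Until then, each newly read region is chosen on the basis of the past and has an image disjoint from everything read earlier. Since there are only countably many possible lists of centers, the independence of white noise on disjoint sets shows that the unread noise is always conditionally fresh. The wrapped run and the free run therefore have the same distribution up to the first collision.

We next show that the wrapped run reports the true energies. Condition on its history at a request for the energy of $y$, with no collision so far. For a point $\zeta\in\T$, the overlap $u\cdot\sigma(\zeta)$ is a sum of $n$ conditionally independent terms in $[-1,1]$. If $\zeta$ is at distance $k$ or more from $\Phi(R)$, its conditional mean is zero. Otherwise $\zeta=\Phi(z)$ for some $z$ within distance $k$ of $R$. The ball $B(z,k)$ then lies within distance $6k$ of a center, where $\Phi$ is injective, so the conditional mean is $O(z)$.

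Apply Eq.~\ref{eq:hoeffding} at all points of $\mathcal N$, and also at $\Phi(z_*)$ if a center is selected. The latter point is determined by the history, so this is legitimate. Over the whole run, the probability that any of these overlaps differs from its conditional mean by more than $0.01\,n$ is at most
\begin{equation}
2Q\,(e^{4k\ln k}+1)\,e^{-50k\ln k}=o(1).
\end{equation}
Suppose that there is no such deviation and no collision, and that the realization is good. There are two cases.

If no center is selected, the overlap is at most $0.86\,n$ on $\mathcal N$. By Eq.~\ref{eq:lip} it is below $0.9\,n$ on all of $\T$. The integral in Eq.~\ref{eq:weight} vanishes, and the reported weight is correct.

If $z_*$ is selected, the overlap at $\Phi(z_*)$ is at least $0.84\,n$. Any $\zeta$ contributing to Eq.~\ref{eq:weight} then satisfies
\begin{equation}
\|\sigma(\zeta)+\sigma(\Phi(z_*))\|_1\ge u\cdot\left[\sigma(\zeta)+\sigma(\Phi(z_*))\right]\ge1.74\,n .
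\end{equation}
By Eq.~\ref{eq:G3}, it lies within distance $3k$ of $\Phi(z_*)$. The reported weight is again correct.

As for the samples, the $i$th is drawn from $P_{\tau_i}$. Given the lattice and the noise, such draws are independent with density $M/V$. They can be coupled to exact samples from $p$ with total failure probability at most $Qe^{-n}=o(1)$.

Suppose now that the estimator has tolerance $(k\ln L)/3$. When it is given true energies and exact samples, the probability that the realization is good and the estimate is accurate is at least $0.98\cdot2/3$. The comparisons above lose only $o(1)$ from this probability. By Eq.~\ref{eq:Z}, the output of the free run is therefore within $(k\ln L)/3+1$ of $\ln(2^{n\ell}V)$ with probability greater than $0.6$. This holds for both $V=V_0$ and $V=V_1$. Since $\ln(V_1/V_0)=k\ln L$, the two events are disjoint for large $k$. This contradiction proves the Proposition.

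%
%

To obtain the Theorem, we first convert the Poincar\'e inequality into a log-Sobolev inequality. For $h=f-\langle f\rangle_p$, Rothaus's lemma \cite{Rothaus} states that $\Ent_pf^2\le\Ent_ph^2+2\langle h^2\rangle_p$. Since $h^2\le\langle h^2\rangle_p/\min p$, it follows that
\begin{equation}
\Ent_pf^2\le\left[2+\ln(1/\min p)\right]\Var_pf .
\end{equation}
For $n\ell$ spins, Eq.~\ref{eq:flip} gives $\ln(1/\min p)\le2n\ell$. Every system in the Proposition therefore has $C_{LS}\le CL^4k\ln^2k$.

We then accelerate the dynamics by replacing each spin $y_j$ with a group of $r$ spins whose product is $y_j$. The new configuration $x$ is given the energy $E(y(x))$, which still obeys Eq.~\ref{eq:flip}. We claim that its constants satisfy
\begin{equation}
\label{eq:parity}
C_P'\le C_P/r+2(1+e^\Delta),\qquad C_{LS}'\le C_{LS}/r+2(1+e^\Delta).
\end{equation}
Let $p'$ be the new distribution, which is uniform given $y$. Put $f_1(y)=\langle f|y\rangle$ and $f_2(y)=\langle f^2|y\rangle^{1/2}$. Then
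\begin{equation}
\label{eq:split}
\begin{split}
\Var_{p'}f&=\Var_pf_1+\langle\Var(f|y)\rangle_p,\\
\Ent_{p'}f^2&=\Ent_pf_2^2+\langle\Ent(f^2|y)\rangle_p .
\end{split}
\end{equation}
Flipping a spin $i$ in group $j$ is a bijection from the configurations representing $y$ to those representing $y^j$. Jensen's inequality for $a=1$, and the triangle inequality for $a=2$, give
\begin{equation}
\left[f_a(y)-f_a(y^j)\right]^2\le\left\langle[f(x)-f(x^i)]^2\,\big|\,y\right\rangle .
\end{equation}
Averaging over the $r$ choices of $i$ yields $\D_p(f_a)\le\D_{p'}(f)/r$. This controls the first terms in Eq.~\ref{eq:split}.

For the conditional terms, designate one spin in each group as a pivot. Given $y$, the other spins are independent and uniform, and flipping one of them, $i$, forces a flip of its pivot $i'$. By the inequalities for free spins, each conditional term is at most
\begin{equation}
\sum_{i\text{ not a pivot}}\left\langle[f(x)-f(x^{ii'})]^2\right\rangle_{p'}
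\le\sum_{i\text{ not a pivot}}\left(2d_i+2e^\Delta d_{i'}\right),
\end{equation}
where $d_i=\langle[f(x)-f(x^i)]^2\rangle_{p'}$. Here we passed through $x^i$ and used $p'(x)\le e^\Delta p'(x^i)$. When the pivots are chosen uniformly at random, the mean of the right side is at most $2(1+e^\Delta)\D_{p'}(f)$. This proves Eq.~\ref{eq:parity}.

Finally, take $m$ noninteracting copies of the accelerated system, and add free spins to reach any total $N\ge mrn\ell$. The resulting system has
\begin{equation}
\label{eq:final}
C_P\le C\left(1+\frac{L^4\ln k}{r}\right),\qquad C_{LS}\le C\left(1+\frac{L^4k\ln^2k}{r}\right).
\end{equation}
Its partition function is $2^{N-mn\ell}Z^m$, and each call to it can be answered with $m$ calls to the original system. By the Proposition, tolerance $(mk\ln L)/3$ on the class defined by Eqs.~\ref{eq:flip} and \ref{eq:final} requires more than $L^{k/3}/m$ calls.

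For part (a), take $L=2$, $r=\lceil k\ln^2k\rceil$ and $m=\lfloor N/(rn\ell)\rfloor$. Then $C_{LS}\le C$, and $m\ge1$ when $k\le c\sqrt N/\ln^{3/2}N$. The tolerance is at least $cN/(k\ln^3k)$, and $2^{k/3}/m\ge e^{ck}$ when $k\ge C\ln N$. The largest permitted $k$ gives the statement for tolerance $1$. For part (b), take $L=2$, $r=\lceil\ln k\rceil$, $m=1$, and the largest $k$ with $rn\ell\le N$. Then $C_P\le C$ and $k\ge cN/\ln^2N$. For part (c), take $r=m=1$, $L=k^{\epsilon/5}$, and the largest $k$ with $n\ell\le N$. For large $N$ we have $C_P\le N^\epsilon$ and $k\ln L\ge c\epsilon N$. The Theorem follows.

%
%

The obstruction is the one that limits the replica gas. Information about the absolute volume arrives when separately explored regions meet, and Eq.~\ref{eq:collision} shows that such meetings can be extremely rare even when the dynamics mixes in $O(N\ln N)$ steps. No weighting or transition function removes this difficulty for all optimally mixing systems. The Theorem applies equally to annealing and other bridging methods that generate their intermediate samples by evaluating the energy. Their assumptions on the path cannot, in general, be replaced by an assumption on mixing at its endpoint.

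The result has several limits. Our energies contain many-body interactions and are accessed as black boxes, so we make no claim about an explicitly given short-range Hamiltonian. Exact samples are supplied only at the target temperature; samples at all higher temperatures would permit polynomial-cost annealing \cite{SVV}. We have not shown that the power $\sqrt N$ in (a) is sharp, or that the logarithms in (b) are necessary, and no effort has been made to optimize constants.

\section{Acknowledgments}

Several ideas above are borrowed. Hiding a period so that it can be detected only by a collision follows the classical lower bound for Simon's problem \cite{Simon}. Comparing an exploration with one on an unwrapped space is familiar from lower bounds on graphs \cite{Childs,BOP}. The variance decomposition leading to Eq.~\ref{eq:Mgap} is a standard two-scale argument, of the kind used for spin systems in Ref.~\cite{BB}.

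\end{document}
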